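# ALTERNATING PROXIMAL ALGORITHM FOR SMOOTHLY COUPLED CONVEX PROBLEMS: FINITE LENGTH IN FINITE DIMENSION AND A COUNTEREXAMPLE IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating proximal algorithm with squared distances and bounded step sizes of infinite sum. The objective is convex, and is the sum of a separable lower semicontinuous part and a continuous coupling with bounded mixed differences (for example, a coupling with Lipschitz gradient). If a minimizer exists, we prove that the iterates have finite length and converge to a minimizer. This holds in Euclidean spaces and, more generally, in complete Busemann convex spaces made of finitely many finite dimensional flat pieces. No uniform convexity, coercivity or Kurdyka–Łojasiewicz inequality is assumed. On Hadamard manifolds the same holds for bounded iterates. The proof rests on a length estimate for approximate projections onto nested convex sets. This estimate also removes the Kurdyka–Łojasiewicz hypothesis from the descent theorem of Attouch, Bolte and Svaiter, for convex functions on Euclidean space that attain their minimum. Finally, on every infinite dimensional product of two nonzero Hilbert spaces, we construct a convex function with a minimizer and a Lipschitz gradient for which the iterates tend to infinity.

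*Key words and phrases.* Split minimization problem, alternating proximal algorithm, backward-backward algorithm, finite length, convex functions.

2020 *Mathematics Subject Classification.* 90C25; 65K05; 47J25; 52A20; 53C23.

## 1. INTRODUCTION

Let $X$ and $Y$ be geodesic spaces, and consider the problem of minimizing a convex function
$$\Psi(x,y)=f(x)+g(y)+h(x,y),\qquad (x,y)\in X\times Y. \tag{1.1}$$
The functions $f$ and $g$ may be nonsmooth, and $h$ is called the coupling. The Alternating Proximal Algorithm (APA) updates one variable at a time and penalizes each move:
$$\begin{cases}x_{n+1}\in\operatorname{argmin}_{x\in X}\big(\Psi(x,y_n)+\frac1{2\mu_n}d(x,x_n)^2\big),\\[2pt] y_{n+1}\in\operatorname{argmin}_{y\in Y}\big(\Psi(x_{n+1},y)+\frac1{2\mu_n}d(y,y_n)^2\big).\end{cases}\tag{1.2}$$
This regularization of the Gauss–Seidel method appears in the work of Auslender [5]. It was developed, with applications to games and partial differential equations, in [1, 2, 4]. Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas [22] studied it in $p$-uniformly convex metric spaces, with the penalty $d^p/(p\mu_n^{p-1})$, and stated the following result.

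**Theorem 1.1.** [22, Theorem 3.6] *Suppose that $X$ and $Y$ are bounded complete $p$-uniformly convex metric spaces, that $f$ and $g$ are proper, lower semicontinuous and uniformly convex, and that $h=0$. If $n/\sum_{i\le n}\mu_i^{p-1}\to0$, then the APA converges to a minimizer of $\Psi$.*

When $h=0$, the two lines of (1.2) are independent proximal point algorithms. The applications that motivate the method require $h\ne0$, and there convergence of the iterates is known under two main kinds of hypotheses.

First, Attouch, Bolte, Redont and Soubeyran [1] proved weak convergence in Hilbert spaces when $f$ and $g$ are convex, $h$ is a nonnegative continuous *quadratic* form, the steps are constant and a minimizer exists. Secondly, in finite dimension, bounded iterates converge when $h$ has a locally Lipschitz gradient, the steps are bounded away from zero and infinity, and $\Psi$ satisfies the Kurdyka–Łojasiewicz (KL) inequality. For this see [2, 3, 14], and [17] for manifolds. Smooth convex functions can fail the KL inequality already in the plane [12].

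For general smooth convex couplings, the theory of alternating methods mainly concerns function values and cluster points [5, 7, 15]. Bolte and Pauwels [13] showed that without the proximal terms the iterates may fail to converge, even for a $C^k$ convex function on $\mathbb R^2$. To our knowledge, it has remained open whether the proximal terms restore convergence.

We answer this question for couplings with Lipschitz gradient: *the APA with constant step converges for all such solvable convex problems on a product of two nonzero Hilbert spaces if and only if both spaces are finite dimensional* (Corollary 4.3).

The positive part, Theorem 3.2, allows any number of blocks and any bounded step sizes of infinite sum. It bounds the length of the trajectory by a constant times the initial distance to the solution set. It holds in a class of geodesic spaces that contains all finite dimensional $p$-uniformly convex normed spaces, finite CAT(0) cube complexes and the tree spaces of [9]. On Hadamard manifolds we obtain convergence when the iterates are bounded (Theorem 3.3). Our constants are not explicit, and penalties $d^p$ with $p>2$ are not treated.

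The proof does not use Fejér monotonicity. We show that each iterate is, up to a constant factor, a nearest point to its predecessor in a sublevel set of $\Psi$. We then prove that approximate projections onto nested convex sets with a common point have finite length, *however large that factor is*.

For exact projections, finite length belongs to the theory of self-contracted curves. It is due to Manselli and Pucci [23] and to Daniilidis, David, Durand-Cartagena and Lemenant [18]; see [11] for algorithms and [20, 24, 25] for other geometries. Relaxations are studied in [19]. There one relaxation gives finite length when its parameter is small in terms of the dimension, while another admits bounded curves of infinite length. The summation over directions in Step 2 of the proof of Theorem 2.4 is the argument of [18, 23]. The new point is to obtain the cone condition that this argument needs. We do so by an induction on the dimension, a device also used in [25] and in the perceptron boundedness theorem [10].

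Section 2 contains the length estimate. In Section 3 we apply it to the APA, to the Backward-Backward Algorithm (BBA) and to abstract descent methods. Section 4 gives the counterexample.

## 2. PRELIMINARIES

### 2.1. Geometry of the underlying spaces.

A geodesic space is *Busemann convex* if $t\mapsto d(\gamma(t),\gamma'(t))$ is convex for any two constant speed geodesics $\gamma,\gamma'$ defined on $[0,1]$. Such a space is uniquely geodesic, and the distance to a nonempty convex subset is a convex function. CAT(0) spaces and strictly convex normed spaces are Busemann convex.

**Definition 2.1.** A *flat piece* of a metric space is a subset isometric to a convex subset of a finite dimensional normed space. We call a space *piecewise flat* if it is complete, Busemann convex and a union of finitely many flat pieces.

Examples are finite dimensional strictly convex normed spaces, finite CAT(0) cube complexes, and the tree spaces of [9], which are finite unions of orthants. Closed bounded subsets of a piecewise flat space are compact. Straight segments in a flat piece are geodesics of the whole space. Hence convex functions restrict to ordinary convex functions on each piece.

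We give $Z=X_1\times\dots\times X_m$ the metric $d(z,z')=\big(\sum_i d(x_i,x_i')^2\big)^{1/2}$. A finite product of piecewise flat spaces is piecewise flat. Hadamard manifolds are always finite dimensional in this paper.

**Definition 2.2.** A function $h:Z\to\mathbb R$ has *mixed differences bounded by $L$* if
$$|h(x,u)-h(x',u)-h(x,u')+h(x',u')|\le L\,d(x,x')\,d(u,u') \tag{2.1}$$
whenever $x,x'$ belong to one factor and $u,u'$ belong to the product of the others.

On normed spaces, (2.1) holds if $h$ has an $L$-Lipschitz derivative. On Hadamard manifolds, every $C^2$ function satisfies (2.1) on each bounded set, with $L$ depending on the set. On the square of a CAT(0) space, $h(x,y)=\frac12d(x,y)^2$ satisfies (2.1) with $L=1$, by the Cauchy–Schwarz inequality of [8].

### 2.2. Fundamental properties of approximate projections.

We begin in Euclidean space $(\mathbb R^D,|\cdot|)$. Throughout, $0<\theta\le1$.

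**Definition 2.3.** Let $\delta\ge0$. A *$(\theta,\delta)$-chain* is a finite list $(z_k,\ell_k,a_k)_{k=0}^N$ of points $z_k\in\mathbb R^D$, numbers $\ell_k>0$ and $1$-Lipschitz affine functions $a_k$ such that
$$|z_{k+1}-z_k|\le\ell_k\ \ (k<N),\qquad a_k(z_k)\ge\theta\ell_k,\qquad a_k(z_j)\le\delta(\ell_k+\dots+\ell_{j-1})\ \ (k<j).$$
The chain is *tight* if the stronger inequality $a_k(z_j)\le\delta|z_j-z_k|$ holds for all $k<j$.

In a tight chain with $\delta\le1$ we have $\theta\ell_k\le a_k(z_j)+|z_j-z_k|$, and so
$$|z_j-z_k|\ge\theta\ell_k/2\qquad(k<j). \tag{2.2}$$

All our convergence results come from the next estimate.

**Theorem 2.4.** *For every $D\ge0$ and $\theta\in(0,1]$ there are $\kappa\in(0,1]$ and $\delta\in(0,\kappa/2]$ such that every $(\theta,\delta)$-chain in $\mathbb R^D$ satisfies*
$$\max_{0\le k\le N}a_k(z_0)\ \ge\ \kappa\sum_{k=0}^N\ell_k. \tag{2.3}$$

*Proof.* We use induction on $D$. For $D=0$ take $\kappa=\theta$ and $\delta=\theta/2$. The functions $a_k$ are constant, so Definition 2.3 forces $N=0$, and (2.3) follows. Now let $D\ge1$, and let $\kappa',\delta'$ be the constants for $D-1$ and $\theta$.

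**Step 1.** *There is $\varepsilon\in(0,1)$, depending only on $D$ and $\theta$, with the following property. Take a tight $(\theta,\varepsilon)$-chain and an index $i$. Let $W$ consist of the points $z_j$ with $j>i$ and, optionally, one point $y\ne z_i$ such that $a_k(y)\le\varepsilon|y-z_i|$ for all $k$. Then every convex combination of the vectors $(w-z_i)/|w-z_i|$, $w\in W$, has norm greater than $\varepsilon$.*

Suppose there are counterexamples along a sequence $\varepsilon\to0$. By Carathéodory's theorem, each combination may be taken with at most $D+1$ terms. Arrange the weights in decreasing order, pass to a subsequence along which they converge, and discard those that tend to zero.

We are left with distinct points $w_b\in W$ and weights $\lambda_b\ge\lambda>0$, where $\lambda$ does not depend on $\varepsilon$. With $r_b=|w_b-z_i|$ and $e_b=(w_b-z_i)/r_b$, they satisfy
$$\sum_b\lambda_b\le1,\qquad \lambda_1\ge\frac1{D+1},\qquad \varepsilon':=\Big|\sum_b\lambda_be_b\Big|\to0 .$$
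For small $\varepsilon$ at least two points remain, so at least one of them is a point $z_j$.

Put $r=\min_b r_b$ and $\eta=\delta'/(2D+2)$. Let $i'\ge i$ be the first index for which
$$S:=\ell_i+\dots+\ell_{i'}\ge\eta r .$$
If $z_j$ is one of the $w_b$, then $\ell_i+\dots+\ell_{j-1}\ge r$. Hence $i'$ exists, and $i'<j$ for every such $j$.

Let $i\le k\le i'$, and let $n_k$ be the gradient of $a_k$. Then $|z_k-z_i|\le\eta r$, so $a_k(w_b)\le2\varepsilon r_b$ for every $b$. That is,
$$\frac{a_k(z_i)}{r_b}+\langle n_k,e_b\rangle\le2\varepsilon. \tag{2.4}$$
Since $a_k(z_i)\ge a_k(z_k)-\eta r\ge-\eta r$, we get $\langle n_k,e_b\rangle\le\eta+2\varepsilon$ for every $b$. Consequently $\lambda_1\langle n_k,e_1\rangle\ge-\varepsilon'-\eta-2\varepsilon$, and
$$|\langle n_k,e_1\rangle|\le\beta:=(D+1)(\eta+2\varepsilon+\varepsilon').$$
As $\beta\to\delta'/2$, we may assume that $\beta+\varepsilon\le\delta'$.

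Let $\pi$ be the orthogonal projection onto $e_1^\perp$, and define
$$a_k'(u)=a_k(z_k)+\langle\pi n_k,u-\pi z_k\rangle,\qquad u\in e_1^\perp .$$
Then $|a_k'(\pi z_j)-a_k(z_j)|\le\beta|z_j-z_k|$ for $i\le j,k\le i'$. Therefore $(\pi z_k,\ell_k,a_k')_{k=i}^{i'}$ is a $(\theta,\delta')$-chain in dimension $D-1$. By the induction hypothesis, some $k\in[i,i']$ satisfies $a_k'(\pi z_i)\ge\kappa'S$. For this $k$,
$$a_k(z_i)\ge(\kappa'-\beta)S\ge\kappa'\eta r/2 .$$
Multiplying (2.4) by $\lambda_b$ and summing over $b$, we obtain $\lambda\kappa'\eta/2\le2\varepsilon+\varepsilon'$. The right side tends to zero, which is a contradiction.

**Step 2.** *There is $\kappa\in(0,1]$, depending only on $D$ and $\theta$, such that (2.3) holds for all tight $(\theta,\varepsilon)$-chains.*

Fix an $\varepsilon/2$-net of the unit sphere, with $J$ elements. Put
$$M=\max_k a_k(z_0)>0,\qquad \rho_k=|z_k-z_0|,\qquad R=\max_k\rho_k .$$
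Then
$$\theta\ell_k\le a_k(z_k)\le M+\rho_k. \tag{2.5}$$

Let $k<N$. By Step 1 and separation, some unit vector $u$ satisfies $\langle u,z_j-z_k\rangle\ge\varepsilon|z_j-z_k|$ for all $j>k$. Replace $u$ by a nearest net point $u_k$. By (2.2),
$$\langle u_k,z_j-z_k\rangle\ge\varepsilon\theta\ell_k/4\qquad(j>k).$$
For each net point, sum this inequality over the indices $k$ to which that point is assigned, taking for $j$ the next such index, or $N$ if there is none. The left sides telescope to at most $2R$. Using (2.5) for $\ell_N$, we get
$$\sum_{k=0}^N\ell_k\le\frac{8JR}{\varepsilon\theta}+\frac{M+R}{\theta}. \tag{2.6}$$

It remains to bound $R$ by a multiple of $M$. Let $Q=6/(\varepsilon\theta)$, and suppose that $R\ge Q^JM/\varepsilon$. For $s=0,\dots,J$, let $i_s$ be the first index with $\rho_{i_s}\ge Q^sM/\varepsilon$. Applying (2.5) at $i_s-1$ gives $\rho_{i_s}\le(3/\theta)Q^sM/\varepsilon$. Thus $s<s'$ implies $\rho_{i_s}\le\frac\varepsilon2\rho_{i_{s'}}$ and $i_s<i_{s'}$.

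Two of the $J+1$ unit vectors $(z_{i_s}-z_0)/\rho_{i_s}$ are within $\varepsilon$ of each other. Call their indices $i<j$. Since
$$\left|\frac{z_j-z_i}{|z_j-z_i|}-\frac{z_j-z_0}{\rho_j}\right|\le\frac{2\rho_i}{\rho_j}\le\varepsilon,$$
the average of $(z_j-z_i)/|z_j-z_i|$ and $(z_0-z_i)/\rho_i$ has norm at most $\varepsilon$. Also $a_k(z_0)\le M\le\varepsilon\rho_i$ for all $k$. This contradicts Step 1 with $y=z_0$. Hence $R<Q^JM/\varepsilon$, and (2.6) completes Step 2.

**Step 3.** Put $\delta=\varepsilon\kappa/2$. We prove (2.3) for $(\theta,\delta)$-chains by induction on $N$. A chain with $N=0$ is tight, so Step 2 applies to it.

In general, let $i<j\le N$ and $S=\ell_i+\dots+\ell_{j-1}$. The subchain with indices $i,\dots,j-1$ is shorter than the whole chain, so $a_k(z_i)\ge\kappa S$ for some $i\le k<j$. Since $a_k(z_j)\le\delta S\le\kappa S/2$, it follows that $|z_j-z_i|\ge\kappa S/2$. Therefore
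$$a_i(z_j)\le\delta S\le\varepsilon|z_j-z_i| .$$
The whole chain is thus a tight $(\theta,\varepsilon)$-chain, and Step 2 gives (2.3). □

We now pass to geodesic spaces.

**Definition 2.5.** A *$\theta$-list* in a Busemann convex space is a list $(z_k,\ell_k,C_k)_{k=0}^N$ of points, positive numbers and nonempty convex sets $C_0\supseteq\dots\supseteq C_N$ such that $d(z_k,C_k)\ge\theta\ell_k$ for all $k$, and
$$z_{k+1}\in C_k,\qquad d(z_k,z_{k+1})\le\ell_k\qquad(k<N).$$

**Proposition 2.6.** *For every piecewise flat space $Z$ and every $\theta\in(0,1]$ there is $K$ such that all $\theta$-lists in $Z$ satisfy*
$$\sum_{k=0}^N\ell_k\le K\,d(z_0,C_N).$$

*Proof.* Suppose first that all the points lie in one flat piece. We regard it as a convex subset of a finite dimensional normed space $(E,\|\cdot\|)$. The sets $C_k$ need not lie in this piece.

The restriction of $d(\cdot,C_k)$ to the piece is convex and $1$-Lipschitz. It extends to a function on $E$ with the same properties, by infimal convolution with the norm. Let $a_k$ be an affine minorant of the extension that agrees with it at $z_k$.

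Choose a Euclidean norm with $\|\cdot\|\le|\cdot|\le b\|\cdot\|$. Since $z_j\in C_k$ for $j>k$, the list $(z_k,b\ell_k,a_k)$ is a $(\theta/b,0)$-chain. Moreover $a_k(z_0)\le d(z_0,C_k)\le d(z_0,C_N)$, so Theorem 2.4 gives the estimate.

Next suppose that the estimate holds, for every $\theta$, for lists with points in a set $U$ and for lists with points in a set $V$. Denote the constants by $K_U(\theta)$ and $K_V(\theta)$. Consider a $\theta$-list with points in $U\cup V$, at least one of them in $V$. Let $i_1<\dots<i_s$ be the indices of the points in $V$, and put $i_{s+1}=N+1$.

For $i=i_t$ and $j=i_{t+1}-1$, the points $z_{i+1},\dots,z_j$ lie in $U$, and $\theta\ell_i\le d(z_i,C_j)$. Hence
$$S_t:=\ell_i+\dots+\ell_j\le\ell_i+K_U(\theta)\big(\ell_i+d(z_i,C_j)\big)\le K'd(z_i,C_j),$$
where $K'=K_U(\theta)+(1+K_U(\theta))/\theta$. Thus $(z_{i_t},S_t,C_{i_{t+1}-1})_{t=1}^s$ is a $(1/K')$-list with points in $V$. With $S_0=\sum_{k<i_1}\ell_k$, we obtain
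$$S_0\le K_U(\theta)\,d(z_0,C_N),\qquad \sum_{t=1}^sS_t\le K_V(1/K')\big(S_0+d(z_0,C_N)\big).$$
So the estimate holds for $U\cup V$. Induction on the number of flat pieces finishes the proof. □

**Theorem 2.7** (Finite length of approximate projections). *Let $C_1\supseteq C_2\supseteq\cdots$ be closed convex subsets of a Busemann convex space $Z$. Suppose that, for some $\theta\in(0,1]$,*
$$z_{n+1}\in C_n,\qquad \theta\,d(z_n,z_{n+1})\le d(z_n,C_n)\qquad(n\ge1). \tag{2.7}$$

*(i) If $Z$ is piecewise flat, then $\sum_nd(z_n,z_{n+1})\le K\,d(z_1,w)$ for every $w\in\bigcap_nC_n$, where $K$ depends only on $Z$ and $\theta$.*

*(ii) If $Z$ is a Hadamard manifold and $\{z_n\}$ is bounded, then $\sum_nd(z_n,z_{n+1})<\infty$.*

*Proof.* Deleting the indices with $z_{n+1}=z_n$ preserves (2.7). Part (i) then follows from Proposition 2.6, with $\ell_n=d(z_n,z_{n+1})$.

For (ii), we may assume that infinitely many indices remain. Let $\bar z$ be a cluster point. It belongs to every $C_n$. Let $\kappa,\delta$ be the constants of Theorem 2.4 for $\dim Z$ and $\theta/4$.

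We use normal coordinates centred at $\bar z=0$. Choose a ball $B$ about $0$ on which the Riemannian norms and distances differ from the Euclidean ones by a factor of at most $2$, and on which
$$\|\exp_z^{-1}w-(w-z)\|_z\le\delta|w-z|\qquad(z,w\in B).$$
This is possible because $\exp_z^{-1}w=w-z+O(|w-z|^2)$, locally uniformly.

For $z_k\in B$, the convex $1$-Lipschitz function $d(\cdot,C_k)$ has a subgradient $\xi_k$ at $z_k$ (see [21]). That is, $\|\xi_k\|_{z_k}\le1$ and $d(w,C_k)\ge d(z_k,C_k)+\langle\xi_k,\exp_{z_k}^{-1}w\rangle_{z_k}$ for all $w$. Set
$$a_k(w)=\tfrac12\big(d(z_k,C_k)+\langle\xi_k,w-z_k\rangle_{z_k}\big),\qquad \ell_k=2d(z_k,z_{k+1}).$$
Then $a_k$ is affine and $1$-Lipschitz in the coordinates. It satisfies $a_k(z_k)\ge\theta\ell_k/4$, and $a_k(w)\le\delta|w-z_k|$ for $w\in C_k\cap B$.

If $z_n,\dots,z_N\in B$, these data form a $(\theta/4,\delta)$-chain. With $T=\ell_n+\dots+\ell_N$, Theorem 2.4 gives an index $k$ for which
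$$\kappa T\le a_k(z_n)\le a_k(0)+|z_n|\le\delta|z_k|+|z_n|\le\delta T+2|z_n| .$$
Hence $T\le4|z_n|/\kappa$. Choose $n$ so that $(1+2/\kappa)|z_n|$ is smaller than the radius of $B$. Then $z_{N+1}\in B$ as well. By induction, the bound on $T$ holds for every $N\ge n$. □

## 3. STRONG CONVERGENCE ANALYSIS

### 3.1. Alternating proximal algorithm.

Let $Z=X_1\times\dots\times X_m$ be a product of Busemann convex spaces, and let
$$\Psi(z)=\sum_{i=1}^mf_i(x_i)+h(z),\qquad z=(x_1,\dots,x_m). \tag{3.1}$$
In this subsection, each $f_i:X_i\to(-\infty,+\infty]$ is proper and lower semicontinuous, $h:Z\to\mathbb R$ is continuous, and $\Psi$ is convex.

Starting from $z_1$ with $\Psi(z_1)<\infty$, the APA computes $z_{n+1}=(x_1^{n+1},\dots,x_m^{n+1})$ by
$$x_i^{n+1}\in\operatorname*{argmin}_{x\in X_i}\Big(\Psi(x_{<i}^{n+1},x,x_{>i}^n)+\frac1{2\mu_n}d(x,x_i^n)^2\Big),\qquad i=1,\dots,m, \tag{3.2}$$
where $0<\mu_n\le\bar\mu<\infty$. In the spaces of Theorems 3.2 and 3.3 these minimizers exist, because closed balls are compact and $\Psi$ decreases at most linearly with distance. We write $\ell_n=d(z_n,z_{n+1})$.

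**Lemma 3.1.** *Suppose that $h$ satisfies (2.1), and put $\Lambda=L\sqrt m$. Then $\Psi(z_{n+1})\le\Psi(z_n)$, and (2.7) holds with*
$$C_n=\{z:\Psi(z)\le\Psi(z_{n+1})\},\qquad\theta=(1+2\bar\mu\Lambda)^{-1}.$$
*Moreover, whenever $\Psi(w)<\infty$,*
$$\mu_n\big(\Psi(z_{n+1})-\Psi(w)\big)\le(1+\bar\mu\Lambda)\,\ell_n\,d(z_{n+1},w). \tag{3.3}$$

*Proof.* Fix $z=(x_1,\dots,x_m)$ and put $z^{(i)}=(x^{n+1}_{\le i},x_{>i})$, so that $z^{(0)}=z$ and $z^{(m)}=z_{n+1}$. Compare $x_i^{n+1}$ with $x_i$ in (3.2), and use (2.1) to replace $x^n_{>i}$ by $x_{>i}$. This gives
$$f_i(x_i^{n+1})+h(z^{(i)})+\frac{d(x_i^{n+1},x_i^n)^2}{2\mu_n}\le f_i(x_i)+h(z^{(i-1)})+\frac{d(x_i,x_i^n)^2}{2\mu_n}+L\,d(x_i,x_i^{n+1})\,d(z,z_n).$$
Summing over $i$, we obtain
$$\Psi(z_{n+1})+\frac{\ell_n^2}{2\mu_n}\le\Psi(z)+\frac{d(z,z_n)^2}{2\mu_n}+\Lambda\,d(z,z_{n+1})\,d(z,z_n). \tag{3.4}$$

The choice $z=z_n$ shows that $\Psi(z_{n+1})\le\Psi(z_n)$. If $z\in C_n$ and $r=d(z,z_n)$, then (3.4) yields $\ell_n^2-r^2\le2\mu_n\Lambda(\ell_n+r)r$. Hence $\ell_n\le(1+2\bar\mu\Lambda)r$, which is (2.7).

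Finally, let $z$ be the point at fraction $t$ along the geodesic from $z_{n+1}$ to $w$, and put $\tau=t\,d(z_{n+1},w)$. By convexity and (3.4),
$$t\big(\Psi(z_{n+1})-\Psi(w)\big)\le\frac{(\ell_n+\tau)^2-\ell_n^2}{2\mu_n}+\Lambda\tau(\ell_n+\tau).$$
Dividing by $t$ and letting $t\to0$ gives (3.3). □

**Theorem 3.2.** *Let $X_1,\dots,X_m$ be piecewise flat spaces, for instance Euclidean spaces. Suppose that the convex function (3.1) has a minimizer and that $h$ has mixed differences bounded by $L$. Let $\{z_n\}$ be generated by (3.2) with $0<\mu_n\le\bar\mu$, and put $R=d(z_1,\operatorname{argmin}\Psi)$. Then*
$$\sum_{n=1}^\infty d(z_n,z_{n+1})\le KR,\qquad\Psi(z_{n+1})-\min\Psi\le\frac{K'R^2}{\mu_1+\dots+\mu_n}, \tag{3.5}$$
*where $K$ and $K'$ depend only on the spaces and on $\bar\mu L$. In particular, $\{z_n\}$ converges. If $\sum_n\mu_n=\infty$, its limit minimizes $\Psi$.*

*Proof.* The sets $C_n$ of Lemma 3.1 are closed, convex and nested, and they contain $\operatorname{argmin}\Psi$. Theorem 2.7(i) gives the first inequality, and $\{z_n\}$ converges by completeness.

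Let $w$ be a minimizer nearest to $z_1$. Then $d(z_k,w)\le(1+K)R$ for all $k$. Summing (3.3) and using the monotonicity of $\Psi(z_k)$, we get
$$\big(\Psi(z_{n+1})-\Psi(w)\big)\sum_{k=1}^n\mu_k\le(1+\bar\mu\Lambda)K(1+K)R^2.$$
This is the second inequality. The last assertion follows from it by lower semicontinuity. □

**Theorem 3.3.** *Let $X_1,\dots,X_m$ be Hadamard manifolds. Suppose that the function (3.1) is convex and that $h$ has bounded mixed differences on each bounded set, for instance that $h$ is $C^2$. Then every bounded sequence generated by (3.2) with $0<\mu_n\le\bar\mu$ has finite length. If $\sum_n\mu_n=\infty$, it converges to a minimizer of $\Psi$. The sequence is automatically bounded if $\operatorname{argmin}\Psi$ is nonempty and bounded.*

*Proof.* To prove (2.7), we need (3.4) only for $d(z,z_n)\le\ell_n$. To prove (3.3), we need it only for $z$ near $z_{n+1}$. For a bounded sequence all the points involved lie in one bounded set, so Lemma 3.1 remains valid.

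Theorem 2.7(ii) now gives $\sum_n\ell_n<\infty$. If $\sum_n\mu_n=\infty$, summing (3.3) shows that $\lim_n\Psi(z_n)\le\Psi(w)$ for every $w$. So the limit is a minimizer.

For the last assertion, take a sphere centred at a minimizer and large enough to enclose $\operatorname{argmin}\Psi$ strictly. By compactness and lower semicontinuity, $\Psi-\min\Psi$ has a positive lower bound on this sphere. By convexity, $\Psi$ grows at least linearly outside it. Hence the sublevel sets are bounded. □

### 3.2. Backward-backward algorithm.

Let $f$ and $g$ be proper, convex and lower semicontinuous on a normed space $X$, and let $\mu>0$. Write $J_\mu^fx=\operatorname{argmin}_v\big(f(v)+\frac1{2\mu}\|v-x\|^2\big)$. The BBA
$$y_n=J_\mu^gx_n,\qquad x_{n+1}=J_\mu^fy_n \tag{3.6}$$
is exact alternating minimization of
$$\Phi(x,y)=f(x)+g(y)+\frac1{2\mu}\|x-y\|^2.$$
Banert [6] studied it in Hadamard spaces, where resolvents are nonexpansive. Theorem 2.7 lets us do without that property.

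Recall that $X$ is $2$-uniformly convex with parameter $c>0$ if
$$\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-\tfrac c2t(1-t)\|x-y\|^2\qquad(x,y\in X,\ 0\le t\le1).$$

**Theorem 3.4.** *Let $X$ be a finite dimensional normed space that is $2$-uniformly convex with some parameter $c>0$, and suppose that $\frac12\|\cdot\|^2$ has a Lipschitz derivative. If $\Phi$ has a minimizer, then the sequence $z_n=(x_n,y_n)$ defined by (3.6) has finite length and converges to a minimizer of $\Phi$.*

*Proof.* Let $L$ be the Lipschitz constant, and let $z=(x,y)$. Uniform convexity gives quadratic growth at each partial minimizer (as in [22, (2.3)]):
$$\Phi(x_{n+1},y_n)+\frac c{4\mu}\|x-x_{n+1}\|^2\le\Phi(x,y_n),\qquad\Phi(z_{n+1})+\frac c{4\mu}\|y-y_{n+1}\|^2\le\Phi(x_{n+1},y).$$
Adding these inequalities and using (2.1) for the coupling, we obtain
$$\Phi(z_{n+1})+\frac c{4\mu}d(z,z_{n+1})^2\le\Phi(z)+\frac L\mu\,d(z,z_{n+1})\,d(z,z_n). \tag{3.7}$$

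If $\Phi(z)\le\Phi(z_{n+1})$, then $d(z,z_{n+1})\le(4L/c)\,d(z,z_n)$. So (2.7) holds for the nested sublevel sets of $\Phi$, with $\theta=(1+4L/c)^{-1}$. By Theorem 2.7(i), the length is finite.

Now move $z$ from $z_{n+1}$ towards a minimizer $w$ in (3.7), as in the proof of (3.3). This gives
$$\Phi(z_{n+1})-\Phi(w)\le\frac L\mu\,d(z_n,z_{n+1})\,d(z_{n+1},w)\to0 .$$
By lower semicontinuity, the limit is a minimizer. □

### 3.3. Abstract descent methods.

Attouch, Bolte and Svaiter [3] isolated two conditions shared by many algorithms. For constants $\alpha,\beta>0$ and $\ell_n=|z_{n+1}-z_n|$, they are
$$\Psi(z_{n+1})+\alpha\ell_n^2\le\Psi(z_n),\qquad |\xi_{n+1}|\le\beta\ell_n\ \text{ for some }\xi_{n+1}\in\partial\Psi(z_{n+1}). \tag{3.8}$$
Under suitable Lipschitz and step size assumptions, these hold for inexact proximal and forward-backward methods, regularized Gauss–Seidel methods and proximal alternating linearized minimization [3, 14]. The convergence theorem of [3] requires the KL inequality. For convex functions it can be dropped.

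**Theorem 3.5.** *Let $\Psi:\mathbb R^D\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with a minimizer. Every sequence in the domain of $\Psi$ that satisfies (3.8) has finite length and converges to a minimizer. Moreover, $\Psi(z_n)-\min\Psi=o(1/n)$.*

*Proof.* If some $\ell_n=0$, then $z_{n+1}$ is a minimizer and the sequence is constant from there on. So assume that all $\ell_n>0$.

Put $C_n=\{z:\Psi(z)\le\Psi(z_{n+1})\}$, and call $n\ge2$ *good* if $\ell_n\ge\ell_{n-1}/2$. For good $n$ and $w\in C_n$,
$$\alpha\ell_n^2\le\Psi(z_n)-\Psi(w)\le|\xi_n|\,|z_n-w|\le2\beta\ell_n|z_n-w|.$$
Hence $d(z_n,C_n)\ge\alpha\ell_n/(2\beta)$.

From a good index $n$ until the next good index, or forever if there is none, the steps decrease geometrically and have total length at most $2\ell_n$. Therefore the triples $(z_n,2\ell_n,C_n)$ over consecutive good indices form $\theta$-lists, with $\theta=\min\{1,\alpha/(4\beta)\}$. Every $C_n$ contains a fixed minimizer $w$, so Proposition 2.6 gives
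$$\sum_n\ell_n\le2\ell_1+2\sum_{n\text{ good}}\ell_n<\infty .$$

Finally, $\Psi(z_{n+1})-\Psi(w)\le\beta\ell_n|z_{n+1}-w|$. The nonincreasing sequence $\Psi(z_n)-\min\Psi$ is thus summable, and hence is $o(1/n)$. The limit is a minimizer by lower semicontinuity. □

## 4. AN EXAMPLE IN INFINITE DIMENSION

We now show that the weak convergence theorem of [1] does not extend to couplings with Lipschitz gradient. It already fails for a piecewise quadratic function of a single linear form.

**Theorem 4.1.** *Let $X$ and $Y$ be nonzero real Hilbert spaces, at least one of them infinite dimensional, and let $\mu,L>0$. There is a convex function $\Psi:X\times Y\to\mathbb R$, with $L$-Lipschitz gradient and with a minimizer, such that the APA (1.2) with $\mu_n=\mu$, started at $(0,0)$, satisfies $\|(x_n,y_n)\|\to\infty$.*

By rescaling $\Psi$ and $L$, we may assume that $\mu=1$. It suffices to treat $X=\mathbb R$ and $Y=\ell^2$, since $\Psi$ can be extended to be constant along orthogonal complements. The first scalar step in our example does nothing, so the example also works when the infinite dimensional block is updated first.

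Let $e,e',u_1,u_2,\dots$ be an orthonormal basis of $Y$, and fix $0<b\le\min\{1/2,L/7\}$. We take
$$\Psi(x,y)=\varphi(x-\langle e,y\rangle)+g(y),\qquad\varphi(t)=\begin{cases}bt^2,&t\ge0,\\ bt^2/2,&t\le0,\end{cases}$$
with a convex differentiable $g$ still to be chosen. By the *orbit of $g$* we mean the corresponding APA sequence started at $(0,0)$.

Put $s_n=\langle e,y_n\rangle$ and $F_n=-\langle e,\nabla g(y_{n+1})\rangle$, and write $y^\perp=y-\langle e,y\rangle e$. The optimality conditions for (1.2) are
$$x_{n+1}=x_n-\varphi'(x_{n+1}-s_n),\qquad s_{n+1}=s_n+F_n+\varphi'(x_{n+1}-s_{n+1}), \tag{4.1}$$
$$y_{n+1}^\perp=y_n^\perp-\nabla g(y_{n+1})^\perp. \tag{4.2}$$
Each block step inverts the identity plus a monotone map. It follows, by induction on $n$, that if $\nabla g_j\to\nabla g$ pointwise, then the orbits of $g_j$ converge to the orbit of $g$ at each fixed time.

The example exploits the fact that (4.1) responds differently to positive and negative inputs.

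**Lemma 4.2.** *Consider (4.1) with arbitrary real inputs $F_n$, from an initial time $n_0$.*

*(i) For two solutions, $E_n=\max\{|x_n-\tilde x_n|,|s_n-\tilde s_n|\}$ satisfies $E_{n+1}\le E_n+|F_n-\tilde F_n|$.*

*(ii) Suppose that $x_{n_0}=s_{n_0}$, that $|F_n|\le\bar F$, and that the inputs have constant sign. Put $\gamma=2+b$ if they are nonnegative, and $\gamma=2+2b$ if they are nonpositive. Then*
$$\Big|s_n-s_{n_0}-\frac1\gamma\sum_{j=n_0}^{n-1}F_j\Big|\le\frac{\bar F}b .$$

*Proof.* (i) The maps $(x_n,s_n)\mapsto x_{n+1}$ and $(x_{n+1},s_n+F_n)\mapsto s_{n+1}$ are nondecreasing in both variables, and they commute with adding a common constant. As in [16], they are therefore $1$-Lipschitz for the maximum norm.

(ii) Suppose that $F_n\ge0$, and put $t_n=s_n-x_n$. If $t_n\ge0$, then both arguments of $\varphi'$ in (4.1) are nonpositive, and
$$t_{n+1}=\frac1{1+b}\Big(\frac{t_n}{1+b}+F_n\Big).$$
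By induction, $0\le t_n\le\bar F/b$. Adding the two equations in (4.1) gives
$$(x_{n+1}-x_n)+(1+b)(s_{n+1}-s_n)=F_n .$$
Hence $(2+b)(s_n-s_{n_0})=\sum_{j=n_0}^{n-1}F_j+t_n$. The case $F_n\le0$ is symmetric, with $2b$ in place of $b$. □

*Proof of Theorem 4.1.* **Step 1: an unbounded polygon.** Put $\gamma_k=2+b$ for odd $k$ and $\gamma_k=2+2b$ for even $k$. For $k\ge1$, define
$$v_k=u_k+u_{k+1}+\frac{(-1)^{k+1}}{10}(e'+e),\qquad \nu_k=u_k+u_{k+1}+\frac{(-1)^{k+1}}{10}(e'+\gamma_ke).$$
Let $p_0=0$ and $p_k=v_1+\dots+v_k$. By Lemma 4.2(ii), a slow push in the direction $\nu_k$ moves $y$ in the direction $v_k$. We shall use such pushes to make an orbit follow the polygon $p_0,p_1,\dots$.

We have $\|\nu_k\|\le3/2$ and
$$\langle\nu_i,v_j\rangle=\langle u_i+u_{i+1},u_j+u_{j+1}\rangle+(-1)^{i+j}\frac{1+\gamma_i}{100}.$$
Since $\gamma_i\le3$ and the last term alternates in $j$,
$$2\le\langle\nu_i,v_i\rangle\le2.04,\qquad 2\le\langle\nu_i,p_i\rangle\le3.04,\qquad\langle\nu_i,p_j-p_i\rangle\ge0.96\quad(j>i). \tag{4.3}$$
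The point $y^*=\frac{80}b\big((2+\frac32b)e'-e\big)$ satisfies $\langle\nu_i,y^*\rangle=4$ for every $i$.

**Step 2: the inductive construction.** Put $g_0=0$ and $q_0=0$. Given $g_{k-1}$ and $q_{k-1}$, define
$$a_k(y)=\langle\nu_k,q_{k-1}+v_k-y\rangle,\qquad g_k(y)=g_{k-1}(y)+\frac{\varepsilon_k}2\,a_k(y)_+^2,$$
where $t_+=\max\{t,0\}$. We claim that, for all sufficiently small $\varepsilon_k>0$, the orbit of $g_k$ converges to a point $(\langle e,q_k\rangle,q_k)$ with
$$g_k(q_k)=0,\qquad\|q_k-q_{k-1}-v_k\|\le2^{-k}/10. \tag{4.4}$$

Assume this for smaller indices. Then $\|q_i-p_i\|\le1/10$ for $i<k$, so
$$|a_i(y)-\langle\nu_i,p_i-y\rangle|\le0.15\qquad(i\le k). \tag{4.5}$$
Together with (4.3), this has two consequences. First, $a_i(y^*)<0$ for $i\le k$, so $g_k(y^*)=0$. Secondly,
$$a_i(y)<0\quad\text{if } i\le k-2\text{ and } y\text{ is within }1/2\text{ of the segment }[p_{k-1},p_k]. \tag{4.6}$$

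The orbit of $g_k$ lies in the finite dimensional space $\mathbb R\times\operatorname{span}\{e,e',u_1,\dots,u_{k+1}\}$. On this space the objective attains its minimum value $0$, at $(\langle e,y^*\rangle,y^*)$. By Theorem 3.2, the orbit converges to a minimizer, which has the form $(\langle e,q_k\rangle,q_k)$ with $g_k(q_k)=0$. It remains to locate $q_k$.

Write $q=q_{k-1}$ and fix a small $\tau>0$. Below, $O(\tau)$ has an absolute constant. By continuity at fixed times, there is $n_0$ such that, for all sufficiently small $\varepsilon_k\le b\tau$, the orbit of $g_k$ at time $n_0$ is within $\tau$ of $(\langle e,q\rangle,q)$.

From this point, run the APA using only the terms of $g_k$ with indices $k-1$ and $k$. Denote this auxiliary sequence by $(x_n,y_n)$, $n\ge n_0$, and put
$$P_n=\sum_{j=n_0+1}^n\varepsilon_{k-1}a_{k-1}(y_j)_+,\qquad Q_n=\sum_{j=n_0+1}^n\varepsilon_ka_k(y_j)_+ .$$
If $k=1$, omit the term with index $k-1$ and put $P_n=0$.

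By (4.2), and by Lemma 4.2(i) applied against a constant solution,
$$(y_n-q)^\perp=P_n\nu_{k-1}^\perp+Q_n\nu_k^\perp+O(\tau),\qquad|s_n-\langle e,q\rangle|\le\tau+0.3(P_n+Q_n). \tag{4.7}$$
For $i,j\in\{k-1,k\}$ we have $\langle\nu_i^\perp,\nu_j^\perp\rangle\ge0.99$ and $|\langle e,\nu_i\rangle|\le0.3$. Hence
$$\langle\nu_i,y_n-q\rangle\ge0.9(P_n+Q_n)-O(\tau),\qquad i\in\{k-1,k\}. \tag{4.8}$$

If $P_n>P_{n-1}$, then $a_{k-1}(y_n)>0\ge a_{k-1}(q)$, so the left side of (4.8) is negative for $i=k-1$. It follows that $P_n=O(\tau)$ for all $n$. For $i=k$, (4.8) gives $a_k(y_n)\le3$, so $Q_n-Q_{n-1}\le3\varepsilon_k$.

Now compare $(x_n,s_n)$ with the solution of (4.1) that starts at $(\langle e,q\rangle,\langle e,q\rangle)$ and has the inputs $(Q_{n+1}-Q_n)\langle e,\nu_k\rangle$. By Lemma 4.2(i), the two solutions differ by $O(\tau)$. The inputs of the second have the constant sign $(-1)^{k+1}$ and size at most $b\tau$, so Lemma 4.2(ii) applies with $\gamma=\gamma_k$. Since $\langle e,\nu_k\rangle/\gamma_k=\langle e,v_k\rangle$ and $\nu_k^\perp=v_k^\perp$, we conclude with (4.7) that
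$$y_n=q+Q_nv_k+O(\tau),\qquad a_k(y_n)=(1-Q_n)\langle\nu_k,v_k\rangle+O(\tau). \tag{4.9}$$

The sequence $Q_n$ increases only when $a_k(y_n)>0$, so $0\le Q_n\le1+O(\tau)$. For small $\tau$, therefore, $y_n$ stays within $1/2$ of $[p_{k-1},p_k]$. By (4.6), the omitted terms of $g_k$ have zero gradient there. Hence the auxiliary sequence is the orbit of $g_k$ itself.

Its limit satisfies $a_k(q_k)\le0$, so (4.9) gives $\lim_nQ_n=1+O(\tau)$. Thus $q_k=q+v_k+O(\tau)$, which proves (4.4) when $\tau$ is small enough.

**Step 3: passage to the limit.** After fixing $\varepsilon_k$, choose a time $N_k>N_{k-1}$, with $N_0=1$, at which the $y$-component of the orbit of $g_k$ is within $1$ of $p_k$. When choosing $\varepsilon_k$, we also require that $\varepsilon_k\le2^{-k}b$, and that the orbits of $g_k$ and $g_{k-1}$ differ by at most $2^{-k}$ up to time $N_{k-1}$. Define
$$g(y)=\sum_{k=1}^\infty\frac{\varepsilon_k}2\,a_k(y)_+^2 .$$

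By (4.3) and (4.5), $|a_k(0)|\le4$. So the series and its gradient converge uniformly on bounded sets. The function $g$ is convex, and $\nabla g$ is $3b$-Lipschitz. Hence $\Psi$ is convex, and $\nabla\Psi$ is Lipschitz with constant at most $7b\le L$. Also $\Psi\ge0$ and $\Psi(\langle e,y^*\rangle,y^*)=0$, so $\Psi$ has a minimizer.

The orbit $(x_n,y_n)$ of $g$ satisfies $\|y_{N_k}-p_k\|\le2$ for all $k$. The projection of $p_k$ onto the closed span of the $u_i$ has norm at least $\sqrt k$. Finally, $-\nabla g$ is everywhere a nonnegative combination of the $\nu_k$. So, by (4.2), each coordinate $\langle u_i,y_n\rangle$ is nonnegative and nondecreasing in $n$. Therefore $\|y_n\|\ge\sqrt k-2$ for all $n\ge N_k$. □

**Corollary 4.3.** *Let $X$ and $Y$ be nonzero real Hilbert spaces, and fix $\mu,L>0$. Consider the APA with $\mu_n=\mu$, for all starting points and all convex functions on $X\times Y$ that have a minimizer and an $L$-Lipschitz gradient. The following are equivalent:*

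*(i) every such sequence is bounded;*

*(ii) every such sequence converges weakly;*

*(iii) every such sequence has finite length and converges strongly to a minimizer;*

*(iv) both $X$ and $Y$ are finite dimensional.*

*Proof.* The implications (iii)⇒(ii)⇒(i) are clear. Theorem 4.1 gives (i)⇒(iv), and Theorem 3.2 gives (iv)⇒(iii). □

**Remark 4.4.** The orbit of $g_k$ lies in dimension $k+4$ and has length at least $\sqrt k-1$. Its initial distance to the solution set is bounded independently of $k$. So the constant $K$ in (3.5) must depend on the dimension, however small $\bar\mu L>0$ is.
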